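# Exact Rate and Near-Capacity Delay Limits for Scheduling a Streaming Code Over a Lossy Path With Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter that uses a low delay streaming code on a path with i.i.d. erasures of probability $p$. It chooses between information and coded packets using feedback that is $d$ slots old. Garrido, Leith and Agüero bounded the capacity loss of their threshold scheduler by $O(d/\gamma)$, where $\gamma$ is the threshold. We show that the loss is at most $5(d+1)^{-1/2}e^{-\gamma^2/(4d)}$ and vanishes once $\gamma\ge dp$. For a backlogged transmitter we find the rate exactly, and show that no scheduler with the same peak receiver queue does better.

We then treat the mean in-order delay itself, for fixed $p$ and a backlogged transmitter. For every $d\ge1$ and $0\le\gamma<dp+1$, the delay of the threshold scheduler is within a constant factor of the best achievable with this code at the same rate. For larger $\gamma$ it is infinite. When $\gamma/\sqrt d\to\infty$ and $dp-\gamma\to\infty$ the factor tends to exactly two, and a new gated scheduler removes it. Finally, let $d\to\infty$ with a gap $\epsilon$ to capacity such that $\epsilon\sqrt d\to0$ and $\ln(1/\epsilon)=o(d)$. The least mean delay over all schedulers for this code is then asymptotic to
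$$\frac1\epsilon\sqrt{\frac{p(1-p)\,d}{8\ln\big(1/(\epsilon\sqrt d)\big)}},$$
and so is the least mean end-to-end delay with Bernoulli arrivals.

## I. Introduction

In this paper we ask how well information and coded packets can be scheduled over a lossy path when feedback is delayed. A coded packet sent early repairs a loss quickly, but is wasted if there was nothing to repair. With $d$ packets in flight the transmitter cannot tell which will happen, so it must trade rate against in-order delivery delay.

Garrido, Leith and Agüero [1] posed this as a decision problem and proposed a policy $P$, which sends a coded packet whenever a prediction of a virtual receiver queue exceeds a threshold $\gamma$. Their two main theorems assume that the prediction error is at most $\delta$. The first states that the queue is eventually at most $\gamma+\delta+1$. The second states that, for persistent arrivals, the fraction of slots available for information packets is at least
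$$(1-p)-\frac{\tfrac12+\delta+(1+\delta)(1-p)}{\gamma}.\tag{1}$$
The sample path error bound in [1] is $\delta=2d\max\{p,1-p\}$. These theorems use the queue as a proxy for delay, and they do not compare $P$ with the best policy.

We replace (1) by a bound with Gaussian decay in $\gamma/\sqrt d$ that needs neither assumption (Theorem 1). For a backlogged transmitter we give an exact formula and a matching converse (Theorem 2). For example, take $d=100$ and $p=0.2$. Then (1) bounds the loss by $289.3/\gamma$, while the true loss is about $0.022$ at $\gamma=1$, about $2.4\times10^{-4}$ at $\gamma=10$, and zero at $\gamma=20$.

Our main results concern the delay itself. We show that, under any policy, letting the receiver decode has a price in wasted packets. It follows that, for a backlogged transmitter, $P$ is within a constant factor of optimal whenever its delay is finite (Theorem 3). In the near-capacity regimes stated in the abstract we also find the leading constant of the optimal delay and a policy that attains it (Theorems 3 and 4).

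All results are for a single path with i.i.d. erasures and known $p$. Optimality always means optimality among schedulers for the streaming code of [1].

## II. Related Work

The streaming code is due to Karzand *et al.* [2], who analyse it without feedback. Cloud *et al.* [3] study the in-order delay of a generation-based scheme with feedback. Joshi *et al.* [4] trade throughput against an inter-delivery exponent under block-wise feedback. Following [1], Cohen *et al.* proposed an adaptive scheme for delayed feedback, with bounds on its throughput and delay [5] and a genie-aided lower bound on delay [6]. The virtual queue also appears as "information debt" in error analyses of random linear streaming codes; see [7]. To our knowledge, no earlier work determines the optimal delay in the decision problem of [1] as a function of rate and feedback delay, even up to constants.

Several of our tools are classical. With a backlogged transmitter, $P$ turns out to be a base-stock policy for a lost-sales inventory system. The truncated binomial law in Theorem 2 is thus a discrete-time form of Erlang's loss formula, whose use in inventory theory goes back to Karush [8], and we claim no novelty for that law. The comparison in Theorem 2(iii) is the usual monotonicity argument for window flow control [9]. Hu [10] recently proved a tight $\sqrt2$ guarantee for base-stock policies with Poisson demand. That guarantee concerns mean stock and lost sales, whereas in-order delay is governed by the time until the queue next empties.

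Lemma 1 collects estimates from the theory of scan statistics. The reflection bound follows from a formula of Naus [11], the use of the ballot theorem follows Arratia *et al.* [12], and waiting time bounds were developed by Glaz and Naus [13]. We prove the forms that we need. The main new ingredients are the converse in Lemmas 4 and 5 and the policy in Lemma 6.

## III. Preliminaries

### A. Low Delay Streaming Codes

Fix $0<p<1$ and let $q=1-p$. The feedback delay is $d\ge1$, and $n=d+1$. Let $Y_k$, $k\in\mathbb Z$, be i.i.d. Bernoulli($q$), with $Y_k=0$ indicating an erasure in slot $k$.

A slot carries a new information packet ($S_k=1$), a coded packet ($C_k=1$), or nothing ($S_k=C_k=0$). A coded packet is a random linear combination of all earlier information packets. We adopt the large field model of [1], in which the number of degrees of freedom missing at the receiver obeys
$$Q_{k+1}=[Q_k+S_k(1-Y_k)-C_kY_k]^+.\tag{2}$$
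To initialise the system and the predictor, we set $S_k=0$, $C_k=1$ and $Q_{k+1}=0$ for $k\le0$.

Slot $t$ is a *decoding slot* if $Q_{t+1}=0$. Packets are delivered in order at decoding slots, so an information packet sent in slot $k$ has delay
$$R_k=\min\{t\ge k:Q_{t+1}=0\}-k.$$
Slot $k$ is *wasted* if $U_k:=C_kY_k\mathbf 1\{Q_k=0\}$ equals one. Every wasted slot is a decoding slot.

### B. Decision Problem

Let $\mathcal F_k$ be generated by $(Y_j)_{j\le k}$ together with the packet arrivals and any randomisation, both of which are independent of the erasures. A *policy* chooses $(S_k,C_k)$ to be $\mathcal F_{k-n}$-measurable. In particular it knows $Q_{k-d}$, as in [1]. The transmitter is *backlogged* if an information packet is always available.

With $\Sigma_K=\sum_{k\le K}S_k$, the rate and mean delay of a policy are
$$\bar s=\liminf_{K\to\infty}\frac{E\Sigma_K}{K},\qquad D=\limsup_{K\to\infty}\frac{E\sum_{k=1}^KS_kR_k}{E\Sigma_K}.$$
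For $0\le\epsilon<q$, let $D^*(\epsilon)$ be the infimum of $D$ over all policies for a backlogged transmitter with $\bar s\ge q-\epsilon$.

Define
$$N_k=Q_{k-d}+\sum_{j=k-d}^{k-1}S_j,\qquad M_k=\sum_{j=k-d}^{k}Y_j.$$
By (2), every policy satisfies
$$Q_{k+1}\le N_k+S_k,\qquad N_{k+1}\le N_k+S_k.\tag{3}$$
If the policy never idles, then
$$Q_{k+1}=[Q_k+S_k-Y_k]^+=Q_k+S_k-Y_k+U_k,\tag{4}$$
and therefore
$$Q_{k+1}=N_k+S_k-M_k+\sum_{j=k-d}^{k}U_j.\tag{5}$$
For such a policy, $N_k+S_k\le M_k$ implies that $[k-d,k]$ contains a decoding slot.

### C. Notation

Let $B$ be Binomial($n,q$), $b(j)=\Pr(B=j)$ and $x_j=j-nq$. For $0\le i<n$,
$$\frac{b(i+1)}{b(i)}=\frac{q(n-i)}{p(i+1)}=1-\frac{x_i+p}{p(i+1)}.\tag{6}$$
Telescoping gives de Moivre's identity
$$\sum_{i>j}x_ib(i)=q(n-j)b(j).\tag{7}$$
For $0\le j\le n$ put
$$\epsilon_j=\frac{q(n-j)\,b(j)}{n\Pr(B\le j)},\qquad \lambda_j=\frac{b(j)\,E(j-B)^+}{n},\qquad \mu_j=\frac{\Pr(B>j)}{b(j)}.\tag{8}$$
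By (7), $\epsilon_j=q-E[B\mid B\le j]/n$, which is strictly decreasing in $j$. Since the ratio (6) decreases in $i$, $\mu_j$ is also decreasing.

We use Kingman's bound [14]: a random walk from zero with i.i.d. steps of mean $-h<0$ and variance $v$ has expected supremum at most $v/(2h)$. Implied constants may depend on $p$. We write $f\sim g$ for $f/g\to1$ and $f\ll g$ for $f/g\to0$.

## IV. Rate and Queue Occupancy Under Threshold Scheduling

### A. Transmission Policy

Policy $P$ of [1] has a threshold $\gamma\ge0$ and uses the predictor
$$\hat Q_k=Q_{k-d}+\sum_{j=k-d}^{k-1}(pS_j-qC_j)=N_k-q\sum_{j=k-d}^{k-1}(S_j+C_j).\tag{9}$$
It sends a coded packet if $\hat Q_k>\gamma$. Otherwise it sends an information packet, if one is available. We associate with $\gamma$ the *window*
$$W=\lfloor\gamma+dq\rfloor+1.$$
Note that $|x_W-\gamma|<1$, and that $W\le n$ exactly when $\gamma<dp+1$.

### B. Bounding the Receiver Queue and the Capacity Loss

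Let $\hat s=\liminf_K\frac1K\sum_{k=1}^KE[1-C_k]$. This is the quantity bounded by (1). Write $\mathrm{KL}$ for the binary relative entropy in nats.

**Theorem 1.** *Under policy $P$, for any arrival process independent of the erasures, $Q_k\le W$ in every slot and on every sample path. If $\gamma\ge dp$ then $\hat s\ge q$. If $\gamma<dp$ then*
$$q-\hat s\le\min\Big\{e^{-d\,\mathrm{KL}(q+\gamma/d\,\|\,q)},\ \frac5{\sqrt n}\,e^{-\gamma^2/(4d)}\Big\}.\tag{10}$$

*Proof.* If $S_k=1$ then (9) gives $N_k\le\gamma+dq$, so $Q_{k+1}\le W$ by (3). If $S_k=0$ then $Q_{k+1}\le Q_k$. This proves the queue bound.

Taking expectations in (2) and using $S_k\le1-C_k$,
$$0\le EQ_{K+1}=\sum_{k=1}^KE[pS_k-qC_k+U_k]\le\sum_{k=1}^K\big(E[1-C_k]-q+EU_k\big).$$
It therefore suffices to bound the mean fraction of wasted slots.

Let $Z$ have the martingale increments $Z_t-Z_{t-1}=(S_t+C_t)(Y_t-q)$. Comparing (2) with (9),
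$$Q_t=\hat Q_t-(Z_{t-1}-Z_{t-n})+\sum_{j=t-d}^{t-1}U_j.$$
A wasted slot $t\ge1$ has $Q_t=0$ and $\hat Q_t>\gamma$, and so
$$Z_{t-1}-Z_{t-n}>\gamma+\sum_{j=t-d}^{t-1}U_j.\tag{11}$$
The left side is at most $dp$, so nothing is wasted if $\gamma\ge dp$. Each increment has conditional moment generating function at most that of $Y_1-q$. Chernoff's bound then gives the first term in (10).

For the second term, suppose that more than $u$ of the slots $a+1,\dots,a+n$ are wasted, where $a\ge0$. Applying (11) at the last wasted one gives
$$\max_{a-d\le i\le a+d}|Z_i-Z_{a-d}|>(\gamma+u)/2.$$
There are $2d$ increments here, each in $[-q,p]$. By the maximal form of Hoeffding's inequality [15], this event has probability at most $2e^{-(\gamma+u)^2/(4d)}$. Summing over $u\ge0$, the mean number of wasted slots among these $n$ is at most
$$2(1+\sqrt{\pi d})\,e^{-\gamma^2/(4d)}\le5\sqrt n\,e^{-\gamma^2/(4d)}.\qquad\blacksquare$$

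### C. Exact Rate and Its Optimality

**Theorem 2.** *Suppose the transmitter is backlogged.*

*(i) If $\gamma<dp+1$, the rate of $P$ is exactly $q-\epsilon_W$. Moreover, $Q_k$ converges in distribution to $W-B$ conditioned on $B\le W$.*

*(ii) If $\gamma\ge dp+1$, the rate of $P$ is $q$, but almost surely only finitely many slots $t\ge1$ are decoding slots.*

*(iii) Let another policy satisfy $Q_k\le W$ almost surely for all $k$. Then, almost surely, by every slot it has sent no more information packets than $P$ has on the same erasure sequence.*

*Proof.* By (9), $P$ sends an information packet exactly when $N_k<W$. Put $J_k=\Sigma_k-Q_{k+1}$, so that $N_k=\Sigma_{k-1}-J_{k-n}$. For $k\ge1$, policy $P$ satisfies
$$\Sigma_k=\min\{\Sigma_{k-1}+1,\ J_{k-n}+W\},\qquad J_k=\min\{J_{k-1}+Y_k,\ \Sigma_k\}.\tag{12}$$
Since $J_{k-1}+Y_k\le\Sigma_{k-1}+1$, the increments $I_k=J_k-J_{k-1}$ obey
$$I_k=Y_k\,\mathbf 1\{I_{k-d}+\dots+I_{k-1}<W\}.\tag{13}$$
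Once $\Sigma_k=J_{k-n}+W$ holds it persists, because $J$ grows by at most one per slot. From then on,
$$N_k+S_k=W,\qquad Q_{k+1}=W-(I_{k-d}+\dots+I_k).\tag{14}$$
If $W\le n$ this happens at $k=W$. In general it happens at an almost surely finite time. Otherwise $k=\Sigma_k\le J_{k-n}+W$ for all $k$, contrary to the law of large numbers.

(i) The word $(I_{k-d},\dots,I_k)$ is a finite Markov chain. The zero word can be reached from every state and has a self-loop, so the chain converges to a unique stationary law.

Consider $n$ independent Bernoulli($q$) letters conditioned to have sum at most $W$. The last $d$ letters have the same law as the first $d$. Given the first $d$, the last letter is distributed according to (13). This is therefore the stationary law. The limit law of $Q_k$ follows from (14). Since $Q_k$ is bounded, the rate is $\lim_kEI_k=E[B\mid B\le W]/n=q-\epsilon_W$.

(ii) Here $W>n$, so $I_k=Y_k$ and the rate is $q$. By (14), eventually $Q_{k+1}\ge W-n\ge1$.

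(iii) Given $\mathcal F_{k-n}$, slots $k-d,\dots,k$ are all erased with probability $p^n>0$, and then $Q_{k+1}=N_k+S_k$. The other policy must therefore have $N_k+S_k\le W$ almost surely. Hence it satisfies both relations in (12) with $\le$ in place of equality, even if it idles. The right sides are monotone, so the claim follows by induction on $k$. ∎

By Theorem 2(i) and Stirling's formula, (10) has the right order when $\gamma=O(\sqrt d)$, and the right exponent when $\gamma/d$ tends to a limit in $(0,p)$.

Part (ii) shows that a bounded queue does not imply a finite delay. Indeed, with $\delta=2d\max\{p,q\}$ the bound (1) is positive only if $\gamma>\delta+1>dp+1$. At all such thresholds, a backlogged connection eventually stops delivering packets.

## V. In-Order Delivery Delay

In this section the transmitter is backlogged.

### A. Moving Sums

By (5), decoding is tied to large values of the moving sum $M_t$. For $1\le j\le n$ define
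$$\tau_j=\min\{t\ge n:M_t\ge j\},\qquad \beta_j=\Pr\Big(\max_{0\le t\le n}M_t\ge j\Big),$$
$$G_{t,j}=\{M_t=j\text{ and }M_{t-i}<j\text{ for }1\le i\le n\}.$$

**Lemma 1.** *For $1\le j\le n$:*

*(a) $\Pr(G_{t,j})=\lambda_j$;*

*(b) $\beta_j\le2\Pr(B\ge j)+n\lambda_j$;*

*(c) $|\lambda_jE\tau_j-1|\le\beta_j$ and $E\tau_j^2\le2(E\tau_j)^2$.*

*Proof.* (a) The ballot theorem [16] states that $n$ exchangeable integers, each at most one and with sum $s$, have all partial sums positive with probability $s^+/n$. Given $(M_t,M_{t-n})$, apply it to $Y_l-Y_{l-n}$ for $l=t,t-1,\dots,t-d$. The partial sums are $M_t-M_{t-i}$. The claim follows because $M_t$ and $M_{t-n}$ are independent copies of $B$.

(b) Fix $u,v<j$ and consider outcomes with $M_0=u$, $M_n=v$ and $\max_{0\le t\le n}M_t\ge j$. Let $i\ge0$ be the first index with $M_i=j$, and exchange $Y_l$ with $Y_{l-n}$ for $i<l\le n$. This is a probability-preserving injection into $\{M_n=j,\ M_0=u+v-j\}$. For each $w$, at most $(j-w)^+$ pairs $(u,v)$ have $u+v-j=w$. These outcomes thus have total probability at most $b(j)E(j-B)^+=n\lambda_j$. Adding the events $M_0\ge j$ and $M_n\ge j$ gives (b).

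(c) Write $\tau=\tau_j$, which has finite mean. The event $G_{t,j}$ depends only on $Y_{t-2n+1},\dots,Y_t$, so it is independent of $\{\tau>t-2n\}$. Hence
$$E\sum_{t=2n}^{\tau+2n-1}\mathbf 1[G_{t,j}]=\lambda_jE\tau.\tag{15}$$
Terms with $t<\tau$ vanish, and two occurrences are more than $n$ slots apart. There is therefore at most one in $[\tau,\tau+n)$ and at most one in $[\tau+n,\tau+2n)$. The latter requires a moving sum of $Y_{\tau+1},Y_{\tau+2},\dots$ to reach $j$, which has probability at most $\beta_j$. Conversely, $G_{\tau,j}$ occurs if $\tau\ge2n$, which has probability at least $1-\beta_j$. This proves the first claim.

Finally, $\Pr(\tau>s+t)\le\Pr(\tau>s)\Pr(\tau>t)$. Summing over $s,t\ge0$ gives $E[\tau(\tau+1)/2]\le(E\tau)^2$. ∎

**Lemma 2.** *Let $n\to\infty$ with $j\le n$ and $x_j/\sqrt n\to\infty$. Then*
$$\lambda_j\sim\frac{b(j)x_j}{n},\quad n\lambda_j\to0,\quad \sqrt n\,\epsilon_j\to0,\quad \beta_j\le(1+o(1))n\lambda_j,\quad E\tau_j\sim\frac1{\lambda_j}.$$
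*If also $j<n$, then*
$$\mu_j\sim\frac{q(n-j)}{x_j},\qquad \epsilon_j\sim\sum_{i>j}\lambda_i\sim\mu_j\lambda_j.$$
*The estimates hold uniformly over all larger values of $j$.*

*Proof.* For $i\ge j$ the ratio (6) is at most $1-x_j/n$. Comparison with a geometric law gives $\Pr(B\ge j)\le b(j)n/x_j$ and, if $j<n$, $E[B-j\mid B>j]\le n/x_j$. Hence $E(j-B)^+=x_j+E(B-j)^+$ lies between $x_j$ and $x_j(1+n/x_j^2)$, as does $E[B-nq\mid B>j]$ when $j<n$.

The first of these bounds gives the estimate for $\lambda_j$ and, with Lemma 1(b), that for $\beta_j$. The second, with (7), gives the estimate for $\mu_j$. By (7) again, $\sum_{i>j}\lambda_i\sim q(n-j)b(j)/n$, which is asymptotic to both $\epsilon_j$ and $\mu_j\lambda_j$.

Since $b$ decreases on $[nq,n]$, Chebyshev's inequality gives
$$b(j)x_j/2\le\Pr(B\ge nq+x_j/2)\le n/x_j^2.$$
Thus $n\lambda_j$, $\sqrt n\,\epsilon_j$ and $\beta_j$ tend to zero, and Lemma 1(c) gives the estimate for $E\tau_j$. Every error is controlled by $n/x_j^2$, which proves uniformity. ∎

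### B. Delay of the Threshold Policy

Let $D_P$ denote the mean delay of $P$.

**Lemma 3.** *If $\gamma<dp+1$ then $D_P\le2/\lambda_W$. If in addition $d\to\infty$ and $\gamma/\sqrt d\to\infty$, then $D_P\sim1/\lambda_W$.*

*Proof.* Fix $k\ge n$, so that (14) holds from slot $k$ on. Let $\tau$ be the copy of $\tau_W$ computed from $Y_k,Y_{k+1},\dots$. It is independent of $S_k$. At $t=k+\tau-1$ we have $M_t\ge W=N_t+S_t$, so $R_k\le\tau-1$ by (5). Hence $D_P\le E\tau\le2/\lambda_W$.

Conversely, (5) shows that every decoding slot $t\ge k$ has $M_t\ge W$. Thus $R_k\ge\tau-1$ outside the event $\mathcal A=\{\max_{k\le t<k+d}M_t\ge W\}$. Restarting the search at slot $k+d$ gives
$$E[\tau\mathbf 1_{\mathcal A}]\le\beta_W(d+E\tau)\le2\beta_WE\tau.$$
Therefore $E[S_kR_k]\ge E[S_k](E\tau-1)-2\beta_WE\tau$. Theorem 2(i) and Lemma 2 complete the proof. ∎

### C. The Rate Cost of Decoding

Now consider any policy with $\bar s\ge q-\epsilon$ and $D<\infty$. Filling idle slots with coded packets, while keeping the sequence $(S_k)$, cannot increase any $Q_k$ or $R_k$. We may therefore assume that the policy never idles.

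After slot $K$ at least $Q_{K+1}$ packets are undelivered, and each must wait at least $Q_{K+1}$ further slots. Hence $EQ_{K+1}^2\le E\sum_{k\le K}S_kR_k=O(K)$. Summing (4) then yields
$$\limsup_K\frac1K\sum_{k=1}^KEU_k\le\epsilon,\qquad \limsup_K\frac{E\Sigma_K}K\le q.\tag{16}$$

The next lemma rests on the following observation. Take an erasure pattern that leads to decoding, and remove some recent erasures. The transmitter cannot react in time, so each removal produces a wasted slot.

Let $F_t$ be the event that $t$ is a decoding slot while $t-n,\dots,t-1$ are not. Also let
$$\alpha_m=\limsup_K\frac1K\sum_{k=1}^K\Pr\big((k-m,k]\text{ contains a decoding slot}\big).$$

**Lemma 4.** *Every non-idling policy with $\bar s\ge q-\epsilon$ and $D<\infty$ satisfies the following.*

*(a) For every integer $0\le V<n$,*
$$\limsup_K\frac1K\sum_{t=1}^K\Pr(F_t)\le\varphi:=\frac{\epsilon}{\mu_V}+\frac{\beta_{V+1}}n.\tag{17}$$

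*(b) For $1\le m\le n/2$ we have $\alpha_m\le c_1\big(\epsilon^{1/2}m^{1/4}+m^{-1/2}\big)$, where $c_1$ depends only on $p$.*

*Proof.* (a) Condition on $\mathcal F_{t-n}$. This fixes $Q_{t-d}$ and $S_{t-d},\dots,S_t$, and hence $\omega=N_t+S_t$, while $Y_{t-d},\dots,Y_t$ remain i.i.d. Define
$$\mathcal E=\Big\{\sum_{j=i}^t(Y_j-S_j)\ge1\text{ for all }t-d\le i\le t\Big\}.$$
We claim that
$$F_t\subseteq\mathcal E\cap\{M_t=\omega\},\qquad \mathcal E\cap\{M_t>\omega\}\subseteq\{U_t=1\}.\tag{18}$$

On $F_t$ we have $Q_i\ge1$ for $t-d\le i\le t$, so none of these slots is wasted. As $Q_{t+1}=0$, (4) gives $\sum_{j=i}^t(Y_j-S_j)=Q_i\ge1$, and (5) gives $M_t=\omega$. This is the first inclusion.

On $\mathcal E$ we have $Y_t=1$ and $S_t=0$. Iterating (4) then gives
$$Q_t=\max\Big\{\omega-M_t+1,\ \max_{t-d<i\le t}\Big(1-\sum_{j=i}^t(Y_j-S_j)\Big)\Big\}.$$
This is zero if $M_t>\omega$, which proves the second inclusion.

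The event $\mathcal E$ is increasing in $Y_{t-d},\dots,Y_t$. Placing the successes one at a time in uniformly random order shows that $\Pr(\mathcal E\mid M_t=i,\mathcal F_{t-n})$ is nondecreasing in $i$. So on $\{\omega\le V\}$, (18) gives
$$\Pr(U_t=1\mid\mathcal F_{t-n})\ge\mu_\omega\Pr(F_t\mid\mathcal F_{t-n})\ge\mu_V\Pr(F_t\mid\mathcal F_{t-n}).$$
By (16), occurrences of $F_t$ with $\omega\le V$ contribute at most $\epsilon/\mu_V$ to (17).

Any other occurrence has $M_t\ge V+1$. Since $F_t$ occurs at most once in $n$ consecutive slots, these contribute at most $\beta_{V+1}/n$.

(b) Condition on $\mathcal F_{k-2m}$, which fixes the schedule up to slot $k$, and on $Y_{k-m+1},\dots,Y_k$. Generate the remaining $m$ erasure indicators as follows. Order the slots of $(k-2m,k-m]$ uniformly at random, and make the first $B'$ of them successes, where $B'$ is an independent Binomial($m,q$) variable. Condition also on the ordering.

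Let $\Theta$ be the least value of $B'$ for which $(k-m,k]$ contains a decoding slot $t$, with $\Theta=\infty$ if there is none. For $B'\ge\Theta$, slot $t$ remains a decoding slot by monotonicity. Summing (4) over $(k-2m,t]$ shows that at least $B'-\Theta$ slots are then wasted.

Every atom of $B'$ is $O(m^{-1/2})$. So for each integer $r\ge1$, the event $\Theta\le B'<\Theta+r$ has probability $O(r/\sqrt m)$. By Markov's inequality, $B'\ge\Theta+r$ has probability at most $r^{-1}\sum_{k-2m<j\le k}EU_j$. Averaging over $k$ gives $\alpha_m\le O(r/\sqrt m)+2m\epsilon/r$. Take $r=\lfloor m^{3/4}\epsilon^{1/2}\rfloor+1$. ∎

**Lemma 5.** *Let $n\to\infty$.*

*(a) If $\epsilon=O(n^{-1/2})$, then $\liminf D^*(\epsilon)/n>0$.*

*(b) If $\epsilon\sqrt n\to0$ and $V$ is such that $\varphi\to0$ in (17), then $D^*(\epsilon)\ge(1-o(1))/(2\varphi)$.*

*Proof.* Take a policy as in Lemma 4. All estimates below are uniform over such policies. Let $k-\rho_k$ be the last decoding slot at or before $k$, and put $\bar\rho=\liminf_K\frac1K\sum_{k=0}^{K-1}E\rho_k$.

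Let $H_k$ be the number of information packets sent in $(k-\rho_k,k]$. These are the packets undelivered after slot $k$, so $\sum_{k=1}^KH_k\le\sum_{k=1}^KS_kR_k$. No slot in that interval is wasted. Hence for $0<\eta<q$, (4) gives
$$H_k\ge\sum_{k-\rho_k<j\le k}Y_j\ge(q-\eta)\rho_k-\sup_{i\ge0}\sum_{k-i<j\le k}(q-\eta-Y_j).$$
By Kingman's bound and (16),
$$qD\ge(q-\eta)\bar\rho-\frac1{8\eta}.\tag{19}$$

(a) Take $m=\lfloor\kappa n\rfloor$ with a sufficiently small constant $\kappa>0$. Lemma 4(b) gives $\alpha_m\le1/2$ for large $n$. Then $\bar\rho\ge m(1-\alpha_m)\ge m/2$, and (19) proves the claim.

(b) Cut $\{0,\dots,K-1\}$ into pieces, starting a new piece at each decoding slot. A piece of length $l$ contributes $l(l-1)/2$ to $\sum_k\rho_k$. Let $\nu$ be the number of pieces longer than $n$, and $\Lambda$ their total length. By the Cauchy–Schwarz inequality,
$$(E\Lambda)^2\le E\nu\cdot\Big(K+2\sum_{k=0}^{K-1}E\rho_k\Big).$$
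Every long piece, except possibly the last, is followed by a slot at which $F_t$ occurs. So $\limsup_KE\nu/K\le\varphi$.

Let $m=\lfloor n/2\rfloor$. Slots outside the long pieces have $\rho_k<n\le3m$, so $\liminf_KE\Lambda/K\ge1-3\alpha_m$. This tends to one by Lemma 4(b). Hence $\bar\rho\ge(1-o(1))/(2\varphi)-1/2$. The claim follows from (19), since $\eta$ is arbitrary. ∎

### D. A Gated Policy

Informally, $P$ decodes at nearly memoryless times, so a packet waits a full mean spacing between them. If those times were evenly spaced it would wait half as long. We arrange this by lowering the window at regular intervals.

The *gated policy* has integer parameters $1\le V<n$ and $T\ge n$. It sends an information packet when $N_t$ is below the current window, and a coded packet otherwise. It runs in cycles. Number the slots of a cycle $-T+1,\dots,0,1,\dots,L$, and define:

- $\sigma$, the least positive multiple of $n$ with $Y_1+\dots+Y_\sigma\ge n$;
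- $\tau=\min\{t\ge n:M_{\sigma+t}\ge V\}$;
- $L=\sigma+\tau+2n$.

The window is $V$ in slots $1\le t<\sigma+\tau+n$ and is $n$ in all other slots. This respects the feedback delay, because $\sigma+\tau$ is a stopping time. Note that $\tau$ is distributed as $\tau_V$.

**Lemma 6.** *Let $n\to\infty$ with $x_V/\sqrt n\to\infty$ and $T\lambda_V\to\infty$. Then the gated policy has*
$$\bar s\ge q-(1+o(1))\frac{\mu_V}T,\qquad D\le(1+o(1))\frac T2.$$
*Moreover, $Q_k\le n$ and nothing is wasted in the first $T$ slots of a cycle. The waste in a cycle is at most a random variable $\xi$, where the pairs $(L,\xi)$ are i.i.d. over cycles and*
$$E\xi\sim\mu_V,\qquad E\xi^2=O(n\mu_V),\qquad EL^2=o(T^2).$$

*Proof.* By (3), $N_t+S_t\le n$ and $Q_{t+1}\le n$ throughout. Chernoff's bound gives
$$\Pr(\sigma>in)\le e^{-iq/8}\quad\text{for } i\ge2/q.\tag{20}$$
By Lemma 2, $n\ll E\tau\sim1/\lambda_V\ll T$. With Lemma 1(c) this gives $EL^2=o(T^2)$.

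*Waste.* At a wasted slot $t$, (5) gives $\sum_{j=t-d}^tU_j=M_t-N_t$, and $N_t$ is at least the current window. So nothing is wasted while the window is $n$. Also, the waste in any $n$ consecutive slots is at most the maximum of $(M_t-V)^+$ over those slots. Define
$$\zeta_i=\max_{(i-1)n<t\le in}(M_t-V)^+,\qquad \xi_1=\sum_{i=1}^{\sigma/n+3}\zeta_i,\qquad \xi_2=\sum_{t=2n}^{\tau+2n-1}\sum_{j>V}\mathbf 1[G_{\sigma+t,j}],$$
and let $\xi=\xi_1+\xi_2$. Both $L$ and $\xi$ depend only on the erasures within the cycle, so the pairs $(L,\xi)$ are i.i.d.

The variable $\xi_1$ bounds the waste up to slot $\sigma+3n$. If $\tau<2n$, this is all the waste in the cycle. Suppose instead that $\tau\ge2n$. In $[\sigma+n,\sigma+\tau)$ we have $M_t<V$, so nothing is wasted there. In the next $n$ slots, the first visit of $M$ to each level $j>V$ is an occurrence of $G_{\cdot,j}$. The maximum of $(M_t-V)^+$ over these slots is therefore at most $\xi_2$. In both cases the waste is at most $\xi$.

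The independence used in (15), together with Lemma 2, gives
$$E\xi_2=E\tau\sum_{j>V}\lambda_j\sim\mu_V.$$
Terms with $t<\tau$ vanish, so $\xi_2\le2n$ and $E\xi_2^2=O(n\mu_V)$.

Next, $\zeta_i\le n$ and
$$E\zeta_i\le\sum_{j>V}\beta_j\le(1+o(1))\,n\lambda_V\mu_V=o(\mu_V).$$
Write $\xi_1=\sum_{i\ge1}\mathbf 1\{\sigma>(i-4)n\}\zeta_i$. The two factors in each term are independent. By (20), $E\xi_1=o(\mu_V)$, and by Minkowski's inequality $E\xi_1^2=O(n\mu_V)$. This proves the moment estimates for $\xi$.

At most $K/T+1$ cycles begin by slot $K$, and $Q_k$ is bounded. Hence (4) gives $\bar s\ge q-E\xi/T$. In particular $\bar s\to q$, since $\mu_V/T\ll\mu_V\lambda_V\sim\epsilon_V$.

*Delay.* We first show that $[1,\sigma+\tau]$ contains a decoding slot. If no information packet is sent in $[1,\sigma]$, then at least $n$ coded packets are received there, and they empty the queue. Otherwise, by (3), $N_t+S_t\le V$ from the first such information packet until the window is raised. Then $N_t+S_t\le M_t$ at $t=\sigma+\tau$, and (5) gives a decoding slot in $[t-d,t]$.

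By (4), the mean number of information packets sent in the first $i\le T$ slots of a cycle is at most $n+qi$. The packets sent in the first $T$ slots thus have mean total delay at most
$$\sum_{i=1}^{T-1}(n+qi)+T\,EL=(1+o(1))\frac{qT^2}2.$$
The other packets of the cycle have total delay at most $L(L+T+L')$, where $L'$ belongs to the next cycle. This has mean $o(T^2)$. Summing over at most $K/T+1$ cycles and using $\bar s\to q$ gives the bound on $D$. ∎

### E. Optimal Delay

We now combine the upper and lower bounds.

**Theorem 3.** *Fix $p\in(0,1)$ and suppose the transmitter is backlogged.*

*(i) There is a constant $c=c(p)>0$ such that, for every $d\ge1$ and $0\le\gamma<dp+1$,*
$$\frac c{\lambda_W}\le D^*(\epsilon_W)\le D_P\le\frac2{\lambda_W}.$$

*(ii) Let $d\to\infty$ and $\epsilon=\epsilon(d)>0$, and let $w$ be the least integer with $\epsilon_w\le\epsilon$. If $(w-nq)/\sqrt n\to\infty$ and $n-w\to\infty$, then*
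$$D^*(\epsilon)\sim\frac{q(n-w)}{2\epsilon\,(w-nq)},\tag{21}$$
*and gated policies attain this asymptotically.*

*(iii) If $\gamma/\sqrt d\to\infty$ and $dp-\gamma\to\infty$, then $D_P/D^*(\epsilon_W)\to2$.*

*Proof.* (i) The last two inequalities follow from Theorem 2(i) and Lemma 3. If the first fails, then $\lambda_WD^*(\epsilon_W)\to0$ along some sequence of pairs $(d,\gamma)$. Passing to a subsequence, one of three cases holds.

*Case 1: $n$ is bounded.* Then $\lambda_W$ takes finitely many values, all positive. An erased information packet has $R_k\ge1$, so $D^*(\epsilon_W)\ge p$.

*Case 2: $n\to\infty$ and $x_W/\sqrt n$ is bounded.* By the de Moivre–Laplace theorem, $b(W)$ has order $n^{-1/2}$, $E(W-B)^+$ has order $n^{1/2}$, and $\Pr(B\le W)$ is bounded away from zero. Thus $\lambda_W$ has order $1/n$ and $\epsilon_W=O(n^{-1/2})$. Lemma 5(a) applies.

*Case 3: $x_W/\sqrt n\to\infty$.* Take $V=\min\{W,n-1\}$. Lemma 2 and $\epsilon_n=0$ give $\varphi\le(2+o(1))\lambda_W$. Lemma 5(b) applies.

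In each case $\lambda_WD^*(\epsilon_W)$ stays bounded away from zero, a contradiction.

(ii) Put $x=x_w$ and $\mu=q(n-w)/x$. Since $x+(n-w)=np$, we have $x(n-w)/n\ge\frac p2\min\{x,n-w\}\to\infty$. Also $x^2/n\to\infty$. We can therefore choose integers $r$ with
$$n/x\ll r\ll\min\{x,\,n-w\}.$$
Uniformly for $|j-w|\le r+1$, Lemma 2 gives $\mu_j\sim\mu$, $\lambda_j\sim b(j)x/n$ and $\epsilon_j\sim\mu\lambda_j$. In this range the ratio (6) is at most $1-x/(2n)$ for large $n$. As $rx/n\to\infty$, it follows that $\lambda_{w+r+1}\ll\lambda_w$ and $\lambda_{w-1}\ll\lambda_{w-r}$. Since $\epsilon_w\le\epsilon<\epsilon_{w-1}$, we obtain $\epsilon\sqrt n\to0$ and
$$\lambda_{w+r+1}\ll\epsilon/\mu\ll\lambda_{w-r}.\tag{22}$$

For the lower bound take $V=w+r$. By (22) and Lemma 2, $\varphi\sim\epsilon/\mu\to0$. Lemma 5(b) gives $D^*(\epsilon)\ge(1-o(1))\mu/(2\epsilon)$.

For the upper bound fix $0<\eta<1/3$ and use the gated policy with
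$$V=w-r,\qquad T=\Big\lceil\frac{\mu}{(1-3\eta)\epsilon}\Big\rceil.\tag{23}$$
By (22), $T\lambda_V\to\infty$, so Lemma 6 applies. For large $n$ the rate exceeds $q-\epsilon$, and the delay is at most $(1+o(1))T/2$. Letting $\eta\to0$ proves (21).

(iii) Apply (ii) with $\epsilon=\epsilon_W$, so that $w=W$. By Lemma 2 the right side of (21) is asymptotic to $\mu_W/(2\epsilon_W)\sim1/(2\lambda_W)$. By Lemma 3, $D_P\sim1/\lambda_W$. ∎

Formula (21) has a simple reading. Ending a long busy period costs about $\mu$ wasted packets. A rate gap $\epsilon$ pays for one such event every $\mu/\epsilon$ slots, and at best a packet waits half of that interval.

## VI. Generalising to Random Arrivals

The decision problem of [1] also includes a queue at the transmitter. Let the arrivals $A_k$ be i.i.d. Bernoulli with mean $\bar a=q-\epsilon$. The transmitter queue starts empty and obeys $Q^t_{k+1}=Q^t_k+A_k-S_k\ge0$. Following Little's law, define the mean end-to-end delay as
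$$D+\limsup_K\frac1{\bar aK}\sum_{k=1}^KEQ^t_k,$$
and let $D^*_{\rm e2e}(\epsilon)$ be its infimum over all policies.

**Theorem 4.** *Fix $p\in(0,1)$. Let $d\to\infty$ with $\epsilon\sqrt d\to0$ and $\ln(1/\epsilon)=o(d)$. Then*
$$D^*_{\rm e2e}(\epsilon)\sim D^*(\epsilon)\sim\frac1\epsilon\sqrt{\frac{pq\,d}{8\ln\big(1/(\epsilon\sqrt d)\big)}}.$$

*Proof.* Put $\ell=\ln(1/(\epsilon\sqrt d))$, so that $\ell\to\infty$ and $\ell=o(n)$. For $0\le x_j=o(n)$, Stirling's formula and (8) give
$$\ln(\sqrt n\,\epsilon_j)=-(1+o(1))\frac{x_j^2}{2pqn}+O(1).$$
Since $\epsilon_j$ is decreasing, the integer $w$ of Theorem 3(ii) has $x_w\sim\sqrt{2pqn\ell}$. The hypotheses of that part therefore hold, and $\mu\sim\sqrt{pqn/(2\ell)}\to\infty$. Substituting in (21) gives the formula for $D^*(\epsilon)$.

Consider a policy with finite end-to-end delay. Its transmitter queue changes by at most one per slot, so $E(Q^t_K)^2\le2\sum_{k=1}^KEQ^t_k=O(K)$. Its rate is therefore $\bar a$. A backlogged transmitter can imitate it by simulating the arrivals, so $D^*_{\rm e2e}(\epsilon)\ge D^*(\epsilon)$.

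For the reverse bound, simulate the backlogged gated policy (23) on the observed erasures, and mark its variables with a tilde. Send an information packet when $\tilde S_k=1$ and one is available, and a coded packet otherwise. Then $S_k\le\tilde S_k$ and $Q_k\le\tilde Q_k$, so $S_kR_k\le\tilde S_k\tilde R_k$. It remains to show that the time-averaged mean transmitter queue is $o(T)$. This also makes the rate $\bar a\sim q$, so that $D\le(1+o(1))T/2$.

We have $Q^t_{k+1}=\max_{0\le i\le k}\sum_{j=i+1}^k(A_j-\tilde S_j)$. By (4) and $\tilde Q\le n$, this is at most
$$n+\max_{0\le i\le k}\sum_{j=i+1}^k\big(A_j-Y_j+(1-\eta)\epsilon\big)+\max_{0\le i\le k}\sum_{j=i+1}^k\big(\tilde U_j-(1-\eta)\epsilon\big).$$
By Kingman's bound, the first maximum has mean at most $1/(4\eta\epsilon)$.

The second maximum is a queue with input $\tilde U_j$ and service $(1-\eta)\epsilon$ per slot. Let $v_i$ be its value after the first $T$ slots of cycle $i$. By Lemma 6, $v_1=0$ and
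$$v_{i+1}\le[v_i+\xi^{(i)}-(1-\eta)\epsilon T]^+,$$
where $(L^{(i)},\xi^{(i)})$ belongs to cycle $i$. For large $n$ we have $E\xi\le(1-2\eta)\epsilon T$. Kingman's bound then gives $Ev_i\le E\xi^2/(2\eta\epsilon T)=O(n/\eta)$.

During the next $L^{(i)}+T$ slots this queue is at most $v_i+\xi^{(i)}$. The variable $v_i$ is independent of $L^{(i)}$, and $E[\xi L]=o(nT)$ by the Cauchy–Schwarz inequality. The time-averaged mean of this queue is therefore at most
$$\frac1T\sup_iE\big[(v_i+\xi^{(i)})(L^{(i)}+T)\big]=O(n/\eta).$$

Finally, $n=o(T)$, and $1/\epsilon=o(T)$ because $\mu\to\infty$. So for fixed $\eta$ the end-to-end delay is at most $(1+o(1))T/2$. Letting $\eta\to0$ completes the proof. ∎

Theorem 4 also identifies a limitation of the code. At $\epsilon=1/d$, for example, every scheduler has delay at least of order $d^{3/2}/\sqrt{\ln d}$. Selective-repeat ARQ lies outside the decision problem, since it resends individual packets. With a backlogged transmitter it has rate $q$ and mean delay $O(d\ln d)$, because a packet waits for at most $n$ outstanding packets, each resent every $n$ slots. This close to capacity, matching ARQ requires changing the contents of the coded packets as well as their timing.

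## VII. Conclusions

For i.i.d. erasures we have replaced the $O(d/\gamma)$ capacity loss bound of [1] by one with Gaussian decay. For a backlogged transmitter we have found the exact rate of the threshold policy and shown that it is optimal for its peak queue. For fixed $p$, the delay of this policy is within a constant factor of the best scheduler for the same code whenever it is finite. In the regime of Theorem 3(iii) the factor tends to two, and gating removes it. In the regime of Theorem 4 this solves the decision problem to leading order, including the transmitter queue under Bernoulli arrivals.

We have determined only the order of the optimal delay, and not its leading constant, when $\gamma=O(\sqrt d)$ or when $dp-\gamma$ stays bounded. Correlated erasures and multiple paths are not covered.

## References

[1] P. Garrido, D. J. Leith and R. Agüero, "Joint scheduling and coding for low in-order delivery delay over lossy paths with delayed feedback," arXiv:1804.04921, 2018.

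[2] M. Karzand, D. J. Leith, J. Cloud and M. Médard, "FEC for lower in-order delivery delay in packet networks," arXiv:1509.00167, 2015.

[3] J. Cloud, D. Leith and M. Médard, "In-order delivery delay of transport layer coding," arXiv:1408.1440, 2014.

[4] G. Joshi, Y. Kochman and G. Wornell, "On throughput-smoothness trade-offs in streaming communication," arXiv:1511.08143, 2015.

[5] A. Cohen, D. Malak, V. Bar Bracha and M. Médard, "Adaptive causal network coding with feedback," arXiv:1905.02870, 2019.

[6] A. Cohen, G. Thiran, V. Bar Bracha and M. Médard, "Adaptive causal network coding with feedback for multipath multi-hop communications," arXiv:1910.13290, 2019.

[7] K. Huang, W. Guan, X. Wang, J. Zhang and K. Cai, "On the analysis of random linear streaming codes in stochastic channels," arXiv:2509.01894, 2025.

[8] W. Karush, "A queuing model for an inventory problem," *Operations Research*, vol. 5, 1957.

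[9] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[10] M. Hu, "A 1.932 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems," arXiv:2610.34576, 2026.

[11] J. I. Naus, "Approximations for distributions of scan statistics," *Journal of the American Statistical Association*, vol. 77, 1982.

[12] R. Arratia, L. Gordon and M. S. Waterman, "The Erdős–Rényi law in distribution, for coin tossing and sequence matching," *Annals of Statistics*, vol. 18, 1990.

[13] J. Glaz and J. I. Naus, "Tight bounds and approximations for scan statistic probabilities for discrete data," *Annals of Applied Probability*, vol. 1, 1991.

[14] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

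[16] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.
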